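# Compressed Sensing with $\ell_q$-Bounded Noise: Reduction to the Euclidean Case at Large Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study sparse recovery under an $\ell_q$ data-fidelity constraint, $2<q<\infty$, when the sensing matrix satisfies the extended restricted isometry property $\mathrm{RIP}_{q,2}$ of order $s$. We show that each null vector of such a matrix is also a null vector of a matrix with the ordinary RIP of the same order, whose constant is larger by at most $C(q/s)^\beta$. Here $C$ is absolute, $\beta>0$ for $q>2$, and $\beta=1/18$ for $q\ge3$. Up to this loss, noiseless Euclidean guarantees stated through one RIP constant carry over to $\ell_q$-bounded noise, for any penalty that does not depend on the matrix. For weighted $\ell_p$ minimization ($0<p\le1$) with partial support information, we obtain a threshold that is independent of $q$ and asymptotically sharp in the sparsity $K$. For $q\ge3$ it applies once $K$ exceeds a constant multiple of $q$, and this linear relation cannot be relaxed in general. A smaller threshold holds for every $K$ and $q$.

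**Index Terms**—Compressed sensing, non-Gaussian noise, nonconvex optimization, restricted isometry property, weighted $\ell_p$ minimization.

## I. INTRODUCTION

Compressed sensing estimates a sparse or compressible signal $\mathbf x\in\mathbb R^N$ from measurements $\mathbf y=\Phi\mathbf x+\mathbf n\in\mathbb R^M$. When $\|\mathbf n\|_q\le e$, a natural decoder is

$$\min_{\hat{\mathbf x}}J(\hat{\mathbf x})\quad\text{subject to}\quad\|\Phi\hat{\mathbf x}-\mathbf y\|_q\le e,\tag{1}$$

where the penalty $J$ promotes sparsity. For $q=2$ and the $\ell_1$ penalty, the restricted isometry property (RIP) makes (1) stable [1].

The case $q=2$ has been studied in depth. For $K$-sparse signals, the sharp $\ell_1$ condition is $\delta_{tK}<\sqrt{(t-1)/t}$ when $t\ge4/3$ [2], and $\delta_{tK}<t/(4-t)$ for smaller $t$ [3]. For $\ell_p$ minimization, the optimal bound on $\delta_{2K}$ is obtained in [4], matching the examples of [5]. Conditions for weighted penalties that use a support estimate are derived in [6]–[8].

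Exponents $q>2$ suit bounded disturbances such as quantization error. In [9], Jacques, Hammond and Fadili analyze this case under an extended property, $\mathrm{RIP}_{q,2}$. In [10, Theorem 1], Abou Saleh, Alajaji and Chan extend the analysis to weighted $\ell_p$ minimization; related extensions appear in [11], [12]. The proofs in [9], [10] replace the inner product by a duality map, and the resulting conditions worsen with $q$. Without weights, and with a common value $\delta$ for the constants involved, the condition of [10] reads $\delta<1/(2q-1)$ for $q\ge3$. Arguments based on the triangle inequality, as in [1], work in any norm but do not reach the Euclidean thresholds. In [13], the authors treat random matrices without using the RIP.

Our main result reduces the case $q>2$ to the case $q=2$, one vector at a time, when the RIP order is large compared with $q$. The reduction involves no penalty, so it applies to convex and nonconvex decoders alike. We then use it to replace the condition of [10] by an asymptotically sharp one. The proof combines Lindeberg's replacement method [14] with a separation argument of the kind used to factor operators through Hilbert space [15]. Noise enters through a rank-one perturbation, a device also found in [16]. The Euclidean calculation of the threshold adapts the sparse averaging identity of [2], and the matching example adapts the projections of [2], [5].

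## II. DEQUANTIZING WITH GENERAL AND WEIGHTED PENALTIES

*Definition 1 ([9]):* $\Phi$ satisfies $\mathrm{RIP}_{q,2}(s,\delta)$, with $0\le\delta<1$ and scale $\mu>0$, if

$$\mu\sqrt{1-\delta}\,\|\mathbf v\|_2\le\|\Phi\mathbf v\|_q\le\mu\sqrt{1+\delta}\,\|\mathbf v\|_2$$

for all $s$-sparse $\mathbf v$. The ordinary $\mathrm{RIP}(s,\delta)$ is the case $q=2$, $\mu=1$.

For $2<q<\infty$, put

$$\varepsilon(q,s)=C\left(\frac qs\right)^{\beta},\qquad\beta=\min\left\{\frac1{18},\frac{q-2}{6q}\right\},$$

where $C\ge1$ is an absolute constant fixed in the Appendix.

**Theorem 1:** Let $2<q<\infty$, let $\Phi$ satisfy $\mathrm{RIP}_{q,2}(s,\delta)$, and let $\mathbf h\ne0$. Suppose that

$$\delta':=\delta+\frac{4\|\Phi\mathbf h\|_q}{\mu\|\mathbf h\|_2}+\varepsilon(q,s)<1.$$

Then there is a matrix $A$ that satisfies the ordinary $\mathrm{RIP}(s,\delta')$ and has $A\mathbf h=0$.

The matrix $A$ depends on $\mathbf h$. This is enough for recovery, since a decoding error is a single vector.

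**Corollary 1:** Fix a function $J$, a signal $\mathbf x$, and numbers $R\ge0$ and $\delta'<1$. Suppose that, for every $A$ with the ordinary $\mathrm{RIP}(s,\delta')$,

$$A\mathbf x'=A\mathbf x\ \text{ and }\ J(\mathbf x')\le J(\mathbf x)\quad\Longrightarrow\quad\|\mathbf x'-\mathbf x\|_2\le R.$$

Let $2<q<\infty$, let $\Phi$ satisfy $\mathrm{RIP}_{q,2}(s,\delta)$ with $\delta+\varepsilon(q,s)<\delta'$, and let $\|\mathbf n\|_q\le e$. Then every solution of (1) satisfies

$$\|\hat{\mathbf x}-\mathbf x\|_2\le\max\left\{R,\ \frac{8e}{\mu\,(\delta'-\delta-\varepsilon(q,s))}\right\}.$$

*Proof:* Let $\mathbf h=\hat{\mathbf x}-\mathbf x$, so that $\|\Phi\mathbf h\|_q\le2e$. If $\|\mathbf h\|_2$ exceeds the second term, Theorem 1 gives a matrix with $\mathrm{RIP}(s,\delta')$ that annihilates $\mathbf h$. Hence $\|\mathbf h\|_2\le R$. ∎

We now turn to the decoder of [10]. Let $T_0$ index $K$ largest-in-magnitude entries of $\mathbf x$. Let $\tilde T$ be a support estimate with $|\tilde T|=\rho K$ and $|\tilde T\cap T_0|=\alpha\rho K$. For $0<p\le1$ and $0\le w\le1$, set $w_i=w$ on $\tilde T$ and $w_i=1$ elsewhere, and define

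$$J(\mathbf x)=\sum_iw_i^p|x_i|^p,\qquad\tilde w=\sum_{i\notin T_0}w_i^p|x_i|^p.\tag{2}$$

Fix $t>0$. We consider only those $K$ for which $tK$, $\rho K$ and $\alpha\rho K$ are integers.

Write $\rho_1=1-\alpha\rho$, $\rho_2=\alpha\rho$ and $\rho_3=(1-\alpha)\rho$. Let $g$ take the values $1,\ w^p,\ -w^p,\ -1$ on the intervals

$$[0,\rho_1),\quad[\rho_1,1),\quad[1,1+\rho_3),\quad[1+\rho_3,\infty),$$

respectively. For $\gamma\ge0$, let $\mathcal F_\gamma$ consist of the nonzero, nonnegative, nonincreasing, right-continuous functions $f\in L_p\cap L_2(0,\infty)$ with $\int gf^p\ge-\gamma\|f\|_2^p$. Define

$$\theta(t,\gamma)=\sup_{f\in\mathcal F_\gamma}\frac{\int_t^\infty f^2}{\int_0^\infty f^2},\qquad\theta_*=\theta(t,0),\qquad\delta_*=\frac{1-\theta_*}{1+\theta_*}.$$

For $t\ge1+\rho_3$, which includes the orders $(a+1)K$ allowed in [10], we show in the Appendix that $\delta_*=1/(1+2\Theta)$, where

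$$\Theta=\sup_{z_1\ge z_2\ge1}\frac{\left[\rho_1z_1^p+w^p\rho_2z_2^p+(1-w^p)\rho_3+1-t\right]_+}{\rho_1z_1^2+\rho_2z_2^2+t-1}.\tag{3}$$

For example, $p=w=1$ and $t\ge4/3$ give $\delta_*=\sqrt{(t-1)/t}$.

**Theorem 2:** Let $\delta<\delta_*$. There are constants $K_0,C_0,C_1$, depending only on $\delta,t,p,w,\alpha,\rho$, with the following property. If $\|\mathbf n\|_q\le e$, then every solution of (1) with the penalty (2) satisfies

$$\|\hat{\mathbf x}-\mathbf x\|_2^p\le C_0(e/\mu)^p+C_1\tilde wK^{p/2-1}\tag{4}$$

in each of these cases:

(a) $\Phi$ satisfies $\mathrm{RIP}_{q,2}(tK,\delta)$, where $2<q<\infty$, $K\ge K_0$ and $\varepsilon(q,tK)\le(\delta_*-\delta)/4$.

(b) $\Phi$ satisfies $\mathrm{RIP}_{q,2}(tK+1,\delta)$, where $2\le q\le\infty$, $K$ is arbitrary and $\delta<\delta_*^2/(2-\delta_*^2)$.

For each fixed $q>2$, the size conditions in (a) hold for all large $K$. For $q\ge3$ they hold whenever $K\ge\Lambda q$, with $\Lambda$ independent of $q$.

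*Remark 1:* Theorem 1 of [10] assumes $a\ge\max\{1,\rho_3\}$ and $(1-\delta_{(a+1)K})^p>c_q^p\gamma_0$, where $c_q\ge\delta_{(a+1)K}$ and

$$\gamma_0=w^p+(1-w^p)a^{p/2-1}(\rho_1+\rho_3)^{1-p/2}.$$

It therefore requires $\delta_{(a+1)K}<1/(1+\gamma_0^{1/p})$.

Take $t=a+1$ in (3). Call the denominator $D$, and write a positive numerator as $a(y-1)$. Hölder's inequality gives $ay\le\gamma_0a^{1-p/2}D^{p/2}$, so the ratio is at most $\gamma_0^{2/p}(y-1)/y^2\le\gamma_0^{2/p}/4$. The numerator is also at most $\rho_1z_1+\rho_2z_2\le D/2$. The geometric mean of these two bounds yields

$$\delta_*\ge\frac1{1+\gamma_0^{1/p}/\sqrt2}.$$

Thus, for $q>2$, $\gamma_0>0$ and large $K$, Theorem 2(a) covers every matrix admitted in [10].

The next result shows that the threshold and the range of $q$ are both sharp.

**Theorem 3:**

(a) Let $2\le q<\infty$ and $\delta<\delta'<1$. Every matrix with $\mathrm{RIP}(s,\delta)$ has the same null space as some matrix with $\mathrm{RIP}_{q,2}(s,\delta')$.

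(b) Let $\delta_*<\delta<1$. For all large $K$ and every $2\le q<\infty$, there are a matrix with $M<N$ and $\mathrm{RIP}_{q,2}(tK,\delta)$, a $K$-sparse $\mathbf x$, and an estimate $\tilde T$ with parameters $\rho,\alpha$, such that $\mathbf x$ is not the unique solution of (1)–(2) with $e=0$.

(c) Let $p=w=1$ and $t=2$, so that $\delta_*=1/\sqrt2$. For every $K$ and every $q\ge10^4K$, exact recovery fails for some matrix with $\mathrm{RIP}_{q,2}(2K,0.54)$.

*Remark 2:* Fix any penalty and any set of signals. By Corollary 1 and Theorem 3(a), the $\mathrm{RIP}_{q,2}$ threshold of order $s$ for exact recovery lies at most $\varepsilon(q,s)$ below the Euclidean threshold, and never above it. By Theorem 3(c), the two need not agree asymptotically when $q/s$ is a large constant.

## III. NUMERICAL RESULTS

Table I evaluates the conditions for $\rho=2/3$ and $\alpha=0.8$, the support estimate used in [10, Fig. 1]. For [10] we take $a=1$ and give all its constants, of orders up to $3K$, a common value. The last three columns do not depend on $q$. The last two require $K$ to be large.

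**TABLE I.** Upper limits on the $\mathrm{RIP}_{q,2}$ constant

| $p$ | $w$ | [10], $q=4$ | [10], $q=10$ | Thm. 2(b), order $2K+1$ | $\delta_*$, order $2K$ | $\delta_*$, order $3K$ |
|---|---|---|---|---|---|---|
| 1 | 1 | 0.143 | 0.053 | 0.333 | 0.707 | 0.816 |
| 1/2 | 1 | 0.143 | 0.053 | 0.582 | 0.858 | 0.975 |
| 1 | 0 | 0.195 | 0.080 | 0.500 | 0.817 | 0.896 |
| 1/2 | 0 | 0.323 | 0.166 | 0.890 | 0.970 | 0.997 |

We have not optimized $C$ or $\beta$, so Theorem 2(b) is the usable statement at moderate $K$. Our results do not remove the large number of rows that $\mathrm{RIP}_{q,2}$ itself requires [13]. The exact threshold when $q$ is proportional to $K$ remains open.

## APPENDIX

The letter $c$ denotes absolute constants, which may change from line to line. We write $\|X\|_{L_q}=(\mathbb E|X|^q)^{1/q}$ for a random variable, and $|||\mathbf X|||=(\mathbb E\|\mathbf X\|_q^q)^{1/q}$ for a random vector. In Lemmas 1 and 2, all random vectors take finitely many values, $2<q\le s$, and $\Phi$ satisfies $\mathrm{RIP}_{q,2}(s,\delta)$ with $\mu=1$.

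*Lemma 1:* Let each of $\boldsymbol\xi,\boldsymbol\zeta\in\mathbb R^N$ have independent coordinates bounded by $b$ in magnitude, and at most $3s$ nonzero entries in expectation. Suppose that $\operatorname{Var}\xi_i\le\operatorname{Var}\zeta_i$ for all $i$. Put $\mathbf X=\Phi(\boldsymbol\xi-\mathbb E\boldsymbol\xi)$ and $\mathbf Y=\Phi(\boldsymbol\zeta-\mathbb E\boldsymbol\zeta)$. Then, for $\mathbf a\in\mathbb R^M$ and $0<\eta\le1$,

$$|||\mathbf a+\mathbf X|||\le|||\mathbf a+\mathbf Y|||+\eta|||\mathbf Y|||+c\,\eta^{-1}b\sqrt s\,(q/s)^{3\beta}.$$

*Proof:* We first treat bounded scalar sums. Let $X_i,Y_i$ be independent, centered and bounded by $B_0>0$, with $\mathbb EX_i^2\le\mathbb EY_i^2$. Set $R=3qB_0/\eta$ and $F(x)=(x^2+R^2)^{q/2}$. Then

$$F''(x)=q(x^2+R^2)^{q/2-2}\big((q-1)x^2+R^2\big),$$

$$|(\ln F'')'|\le\frac{|q-4|}{2R}+\frac{\sqrt{q-1}}R\le\frac qR.$$

Taylor's formula gives, for every real $x$,

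$$\mathbb EF(x+X_i)-F(x)\le\tfrac12\exp(\eta/3)F''(x)\,\mathbb EX_i^2,$$

$$\mathbb EF(x+(1+\eta)Y_i)-F(x)\ge\tfrac12(1+\eta)^2\exp(-2\eta/3)F''(x)\,\mathbb EY_i^2.$$

Since $(1+\eta)^2\ge\exp(\eta)$, replacing the $X_i$ one at a time by $(1+\eta)Y_i$ does not decrease the expectation of $F$. Using $|x|\le F(x)^{1/q}\le|x|+R$, we obtain

$$\Big\|a+\sum X_i\Big\|_{L_q}\le\Big\|a+\sum Y_i\Big\|_{L_q}+\eta\Big\|\sum Y_i\Big\|_{L_q}+\frac{3qB_0}\eta.\tag{5}$$

This is also trivially true for $B_0=0$.

Next, let $j=\max\{1,\lfloor q/3\rfloor\}$, so that $q/6\le j\le(1/2-3\beta)q$. Let $\pi_i=\max\{\mathbb P(\xi_i\ne0),\mathbb P(\zeta_i\ne0)\}$, so that $\sum\pi_i\le6s$. Let $\omega_i$ be independent Bernoulli variables with means $\pi_i$. For a row $\boldsymbol\phi$ of $\Phi$, define $T\ge0$ by

$$T^q=\sum_{|E|\le j}\Big(\prod_{i\in E}\pi_i\Big)\Big(\sum_{i\in E}|\phi_i|\Big)^q.$$

Let $B\ge0$ be the least number for which $I=\{i:|\phi_i|>B\}$ has $\sum_{i\in I}\pi_i\le j$.

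If $B>0$, then $\nu=\sum_{|\phi_i|\ge B}\omega_i$ has mean greater than $j$. Since $\binom\nu j\ge\nu-j+1$, we have $T^q\ge(jB)^q\,\mathbb E\binom\nu j\ge(jB)^q$. Hence $qB\le6T$ in all cases.

Put $S=\sum_{i\in I}\omega_i|\phi_i|$ and $\nu_E=\sum_{i\in I\setminus E}\omega_i$. Consider the set of the $j$ largest selected terms, or all of them if fewer are selected. The summand indexed by this set already shows that

$$S^q\le\sum_{E\subseteq I,\,|E|\le j}\Big(\prod_{i\in E}\omega_i\Big)\Big(1+\frac{\nu_E}j\Big)^q\Big(\sum_{i\in E}|\phi_i|\Big)^q.$$

Now $\nu_E$ is independent of $(\omega_i)_{i\in E}$. Also $(1+\nu_E/j)^q\le6^q\exp(\nu_E)$ and $\mathbb E\exp(\nu_E)\le\exp(2j)\le\exp(q)$. It follows that $\|S\|_{L_q}\le18T$.

Let $X,Y$ be the coordinates of $\mathbf X,\mathbf Y$ belonging to this row. In each of them, the terms indexed by $I$ have a sum with $L_q$ norm at most $2b\|S\|_{L_q}\le36bT$. The other terms are bounded by $2bB$. Applying (5) to these other terms gives

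$$\|a+X\|_{L_q}\le\|a+Y\|_{L_q}+\eta\|Y\|_{L_q}+cbT/\eta.\tag{6}$$

It remains to sum over the rows. For $|E|\le j$, apply the upper RIP bound to each sign vector on $E$. This gives $\sum_{\text{rows}}(\sum_{i\in E}|\phi_i|)^q\le2^j(2j)^{q/2}$. Moreover,

$$\sum_{|E|\le j}\prod_{i\in E}\pi_i\le\sum_{k\le j}\frac{(6s)^k}{k!}\le\Big(\frac{18s}j\Big)^j.$$

Therefore

$$\Big(\sum_{\text{rows}}T^q\Big)^{1/q}\le\sqrt{2j}\,\Big(\frac{36s}j\Big)^{1/2-3\beta}\le c\sqrt s\,(q/s)^{3\beta}.$$

Taking the $\ell_q$ norm of (6) over the rows completes the proof. ∎

*Lemma 2:* Let $\mathbf v,\mathbf z$ be random $s$-sparse vectors with $\Phi\,\mathbb E\mathbf v=\Phi\,\mathbb E\mathbf z$ and $\operatorname{Var}v_i\le\operatorname{Var}z_i$ for all $i$. If $C$ is a large enough absolute constant, then, with $\varepsilon=\varepsilon(q,s)$,

$$(1-\delta-\varepsilon)\,\mathbb E\|\mathbf v\|_2^2\le(1+\delta+\varepsilon)\,\mathbb E\|\mathbf z\|_2^2.$$

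*Proof:* Normalize so that $\mathbb E\|\mathbf v\|_2^2+\mathbb E\|\mathbf z\|_2^2=1$. Put

$$L=\sqrt{1-\delta},\quad U=\sqrt{1+\delta},\quad\tau=(q/s)^{2\beta},\quad b=(\tau s)^{-1/2}.$$

Note that $\sqrt{q/s}\le\tau^2\le1$. The set $H=\{i:\max(\mathbb Ev_i^2,\mathbb Ez_i^2)>b^2\}$ has at most $\tau s$ elements.

We construct vectors $\tilde{\mathbf v},\tilde{\mathbf z}$ with independent coordinates. On $H$, replace each coordinate by its mean. Off $H$, replace a coordinate with mean $m$ and second moment $\sigma^2$ as follows:

- If $0<\sigma^2\le b|m|$, use the value $\sigma^2/m$ with probability $m^2/\sigma^2$, and zero otherwise.
- In the remaining cases, use $\pm b$ with probabilities $(\sigma^2\pm bm)/(2b^2)$, and zero otherwise.

Both rules preserve the first two moments and give variables bounded by $b$. By the Cauchy–Schwarz inequality, they increase the probability of being nonzero by at most $\sigma^2/b^2$. So each new vector has at most $(1+2\tau)s$ nonzero entries in expectation. Lemma 1, with $\mathbf a=\Phi\,\mathbb E\mathbf v$, $\boldsymbol\xi=\tilde{\mathbf v}_{H^c}$, $\boldsymbol\zeta=\tilde{\mathbf z}_{H^c}$ and $\eta=\sqrt\tau$, gives

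$$|||\Phi\tilde{\mathbf v}|||\le(1+2\sqrt\tau)\,|||\Phi\tilde{\mathbf z}|||+c\sqrt\tau.\tag{7}$$

The new vectors need not be $s$-sparse. Suppose $\mathbf u$ has $n$ nonzero entries, and put $r=(n/s-1)_+$. Removing its $s$ largest entries leaves a vector of squared norm at most $r\|\mathbf u\|_2^2/(1+r)$. This remainder splits into at most $1+r$ disjoint $s$-sparse pieces. Hence

$$(L-3\sqrt r)\|\mathbf u\|_2\le\|\Phi\mathbf u\|_q\le(U+3\sqrt r)\|\mathbf u\|_2.\tag{8}$$

We use the moment form of Bernstein's inequality: a sum $W$ of independent $[0,1]$-valued variables with $\mathbb EW\le3s$ has $\|W-\mathbb EW\|_{L_q}\le c\sqrt{qs}$ for $2\le q\le s$. For $\mathbf u=\tilde{\mathbf v}$ or $\tilde{\mathbf z}$, apply this to $n$ and to $\|\mathbf u_{H^c}\|_2^2/b^2$. We get

$$\|r\|_{L_q}\le c\tau,\qquad\big\|\,\|\mathbf u\|_2^2\,\big\|_{L_q}\le\mathbb E\|\mathbf u\|_2^2+c\tau.$$

By the Cauchy–Schwarz inequality, $\sqrt r\,\|\mathbf u\|_2$ has $L_q$ norm at most $c\sqrt\tau$. Thus (8) yields

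$$|||\Phi\tilde{\mathbf v}|||\ge L(\mathbb E\|\tilde{\mathbf v}\|_2^2)^{1/2}-c\sqrt\tau,\qquad|||\Phi\tilde{\mathbf z}|||\le U(\mathbb E\|\tilde{\mathbf z}\|_2^2)^{1/2}+c\sqrt\tau.$$

Combining these with (7) and squaring gives

$$L^2\,\mathbb E\|\tilde{\mathbf v}\|_2^2\le U^2\,\mathbb E\|\tilde{\mathbf z}\|_2^2+c\sqrt\tau.$$

Adding $L^2\sum_{i\in H}\operatorname{Var}v_i\le U^2\sum_{i\in H}\operatorname{Var}z_i$ restores the original second moments. Since $\sqrt\tau=(q/s)^\beta$, the claim follows from the normalization. ∎

*Proof of Theorem 1:* Scale so that $\mu=1$, and put $\kappa=\|\Phi\mathbf h\|_q/\|\mathbf h\|_2$. The assumption $\delta'<1$ implies $q<s$ and $\kappa<1/4$. The matrix

$$\Phi'=\Phi-(\Phi\mathbf h)\mathbf h^T/\|\mathbf h\|_2^2$$

annihilates $\mathbf h$. Since $\|(\Phi-\Phi')\mathbf v\|_q\le\kappa\|\mathbf v\|_2$, it satisfies $\mathrm{RIP}_{q,2}(s,\delta+4\kappa)$.

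Let $\mathcal K\subset\mathbb R^N\times\mathbb R^N\times\mathbb R$ be the convex hull of the points

$$\Big(\mathbf z-\mathbf v+\mathbf h,\ \ \big(z_i^2-(v_i-h_i)^2\big)_i,\ \ (1+\delta')\|\mathbf z\|_2^2-(1-\delta')\|\mathbf v\|_2^2\Big),$$

where $\mathbf v,\mathbf z$ are $s$-sparse. A point of $\mathcal K$ is an expectation over a random pair. If its first component is zero and its second is nonnegative, that pair satisfies the hypotheses of Lemma 2 for $\Phi'$. Therefore $\mathcal K$ is disjoint from $\{0\}\times[0,\infty)^N\times(-\infty,0)$.

Separating these convex sets gives $\lambda\ge0$, $d_i\ge0$ and $\mathbf m\in\mathbb R^N$, not all zero, with the following property. With $P(\mathbf u)=\sum d_iu_i^2+\mathbf m^T\mathbf u$,

$$\lambda(1+\delta')\|\mathbf z\|_2^2-P(\mathbf z)\ge\lambda(1-\delta')\|\mathbf v\|_2^2-P(\mathbf v-\mathbf h)$$

for all $s$-sparse $\mathbf v,\mathbf z$. If $\lambda=0$, then $P$ is bounded above on every coordinate axis, which forces $P=0$. So we may take $\lambda=1$.

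Let $-\sigma$ be the infimum of the left side. It is finite, and $\mathbf z=0$ shows that $\sigma\ge0$. Then

$$P(\mathbf z)-\sigma\le(1+\delta')\|\mathbf z\|_2^2,\qquad P(\mathbf v-\mathbf h)-\sigma\ge(1-\delta')\|\mathbf v\|_2^2.\tag{9}$$

Define the positive semidefinite form

$$Q(\mathbf u)=\sum d_iu_i^2+\frac{(\mathbf m^T\mathbf u)^2}{4\sigma}.$$

If $\sigma=0$, the first inequality in (9) forces $\mathbf m=0$, and we omit the last term.

Apply the first inequality in (9) to all real multiples of $\mathbf z$. The resulting quadratic is nonnegative, so $Q(\mathbf z)\le(1+\delta')\|\mathbf z\|_2^2$.

We also have $Q\ge P-\sigma$ everywhere. Apply the second inequality to $\mathbf v/x$ to obtain $Q(\mathbf v-x\mathbf h)\ge(1-\delta')\|\mathbf v\|_2^2$ for $x\ne0$. By continuity this also holds for $x=0$.

Consequently, $\mathbf u\mapsto\min_xQ(\mathbf u-x\mathbf h)$ is a positive semidefinite quadratic form that vanishes at $\mathbf h$ and obeys both RIP bounds. Write it as $\|A\mathbf u\|_2^2$. ∎

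The remaining proofs concern the penalty (2).

*Lemma 3:* (a) Let $f\in\mathcal F_\gamma$ and $b>0$, with $f\ge b$ before $x_0$ and $f\le b$ after $x_0$. Define $x_1$ by $b(x_1-x_0)=\int_{x_0}^\infty f$. Let $\tilde f$ equal $f$ before $x_0$, $b$ on $[x_0,x_1)$, and zero afterwards. Then $\tilde f\in\mathcal F_\gamma$ and $\int_{x_0}^\infty\tilde f^2\ge\int_{x_0}^\infty f^2$.

(b) For each $\theta>\theta_*$ there are $0<t'<t$ and $\gamma>0$ with $\theta(t',\gamma)\le\theta$.

*Proof:* (a) The inequality follows from $f^2\le bf$ after $x_0$. If $x_1\le1$, then $\int g\tilde f^p\ge0$ and we are done. Otherwise $\tilde f\ge f$ on $(0,1)$, where $g\ge0$. For $x_0\le y\le x_1$,

$$\int_y^\infty f^p\ge b^{p-1}\int_y^\infty f\ge b^p(x_1-y)=\int_y^\infty\tilde f^p.$$

The inequality between the outer terms extends to every $y$. On $[1,\infty)$, the function $-g$ is a nonnegative combination of indicators of half-lines. Hence $\int g\tilde f^p\ge\int gf^p\ge-\gamma\|\tilde f\|_2^p$.

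(b) If not, there are $\gamma_k\downarrow0$, $t_k\uparrow t$ and $f_k\in\mathcal F_{\gamma_k}$ with $\|f_k\|_2=1$ and $\int_{t_k}^\infty f_k^2>\theta$. Monotonicity gives $f_k(x)\le x^{-1/2}$. The integrals $\int f_k^p\le2\int_0^{1+\rho_3}f_k^p+\gamma_k$ are bounded, so also $f_k(x)=O(x^{-1/p})$ uniformly in $k$.

By Helly's theorem, a subsequence converges almost everywhere to a nonincreasing $f$. Dominated convergence gives $\int_t^\infty f^2\ge\theta$, and also the convergence of $\int_0^1gf_k^p$. Fatou's lemma then gives $\|f\|_2\le1$ and $\int gf^p\ge0$. This contradicts $\theta>\theta_*$. ∎

*Proof of (3):* We maximize $\int_t^\infty f^2/\int_0^tf^2$ over $\mathcal F_0$. The ratio is zero unless $f(t)>0$, so scale to $f(t)=1$. Apply Lemma 3(a) with $x_0=t$ and $b=1$. Then lower $f$ to 1 on $[1,t)$, and replace it by its $L_p$ mean on each of $[0,\rho_1)$ and $[\rho_1,1)$. These steps keep $f$ in $\mathcal F_0$ and do not decrease the ratio.

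The result takes the values $z_1\ge z_2\ge1$ on these two intervals, and 1 on $[1,n)$ for some $n\ge t$. Such a function belongs to $\mathcal F_0$ exactly when

$$n-1\le\rho_1z_1^p+w^p\rho_2z_2^p+(1-w^p)\rho_3.$$

Thus $\Theta=\theta_*/(1-\theta_*)$. ∎

The *profile* of $\mathbf h$ is the function whose value on $[(i-1)/K,i/K)$ is the $i$th largest magnitude in $\mathbf h$, extended by zero.

*Lemma 4:* Let $\theta(t',\gamma)\le\theta$ with $0<\theta<1$, and let the profile $f$ of $\mathbf h$ belong to $\mathcal F_\gamma$. There are a set $H$ and a random vector $\mathbf u$, supported outside $H$, such that

$$\mathbb E\mathbf u=\frac{1-\theta}2\mathbf h_{H^c},\qquad\mathbb E\|\mathbf u\|_2^2\le\theta\|\mathbf h_H\|_2^2,\qquad|H|+|\operatorname{supp}\mathbf u|<t'K+2.$$

In particular, $\|\mathbf h\|_2\le\frac{1+\theta}{1-\theta}\|\mathbf h_H\|_2$.

*Proof:* Move $(x,b)$ along the graph of $f$, with its jumps filled in, from a high point on the vertical axis to $(t',f(t'))$. The continuous quantity $(1-\theta)\int_x^\infty f-2b(t'-x)$ starts negative and ends nonnegative. Let $(x_0,b)$ be a zero, and let $H$ index the $\min\{N,\lceil Kx_0\rceil\}$ largest entries of $\mathbf h$. If $b=0$, take $\mathbf u=0$.

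Otherwise, Lemma 3(a) applies with $x_1-x_0=2(t'-x_0)/(1-\theta)$, so $x_1\ge t'$. The definition of $\theta(t',\gamma)$ gives

$$b^2(x_1-t')\le\theta\Big(\int_0^{x_0}f^2+b^2(x_1-x_0)\Big).$$

This simplifies to $b^2(t'-x_0)\le\theta\int_0^{x_0}f^2$.

For $i\notin H$, put $\pi_i=(1-\theta)|h_i|/(2b)$. Then $\pi_i\le1$ and $\sum\pi_i\le K(t'-x_0)$. We use systematic sampling: lay intervals of lengths $\pi_i$ end to end, and select those that meet a uniformly random translate of $\mathbb Z$. Index $i$ is selected with probability $\pi_i$, and at most $\lceil\sum\pi_i\rceil$ indices are selected. Let $u_i=b\operatorname{sign}(h_i)$ on these indices, and zero elsewhere.

The three displayed properties follow. The last claim follows from $\|\mathbb E\mathbf u\|_2^2\le\theta\|\mathbf h_H\|_2^2$. ∎

*Proof of Theorem 2:* Suppose that $\mathbf h\ne0$ and $J(\mathbf x+\mathbf h)\le J(\mathbf x)$. Let $f$ be the profile of $\mathbf h$. Subadditivity of $|\cdot|^p$ and the rearrangement inequality give

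$$-2\tilde w\le\sum_{i\in T_0}w_i^p|h_i|^p-\sum_{i\notin T_0}w_i^p|h_i|^p\le K\int gf^p.$$

Since $\|f\|_2^2=\|\mathbf h\|_2^2/K$, for every $\gamma>0$ we have

$$f\in\mathcal F_\gamma\quad\text{or}\quad\|\mathbf h\|_2^p\le2\gamma^{-1}\tilde wK^{p/2-1}.\tag{10}$$

(a) Put $\delta'=(\delta+\delta_*)/2$ and choose $\theta_*<\theta<(1-\delta')/(1+\delta')$. Take $t',\gamma$ from Lemma 3(b), and let $K_0=2/(t-t')$. Let $A$ satisfy $\mathrm{RIP}(tK,\delta')$, and suppose that $A\mathbf h=0$ and $f\in\mathcal F_\gamma$.

With $H,\mathbf u$ from Lemma 4, the vectors $\mathbf v=\mathbf h_H+\mathbf u$ and $\mathbf z=\theta\mathbf h_H-\mathbf u$ are $tK$-sparse. Their means differ by $(1-\theta)\mathbf h$, and their centered parts are opposite. Thus $\mathbb E\|A\mathbf v\|_2^2=\mathbb E\|A\mathbf z\|_2^2$.

On the other hand, $\mathbb E\|\mathbf u\|_2^2\le\theta\|\mathbf h_H\|_2^2$ implies $\mathbb E\|\mathbf z\|_2^2\le\theta\,\mathbb E\|\mathbf v\|_2^2$. The RIP now gives $1-\delta'\le\theta(1+\delta')$, a contradiction.

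So the second alternative in (10) holds whenever $A\mathbf h=0$. Corollary 1 yields (4), with $C_0=(32/(\delta_*-\delta))^p$ and $C_1=2/\gamma$.

(b) Since $4\theta_*/(1+\theta_*)^2=1-\delta_*^2$, the assumption on $\delta$ lets us choose $\theta\in(\theta_*,1)$ with

$$\lambda=\sqrt{1-\delta}-\frac{2\sqrt\theta}{1+\theta}\sqrt{1+\delta}>0.$$

Take $t',\gamma$ from Lemma 3(b), and let $\mathbf h=\hat{\mathbf x}-\mathbf x$. By (10), we may assume that $f\in\mathcal F_\gamma$.

Put $k=(1+\theta)/(1-\theta)$ and $\mathbf z=\frac{2\theta}{1-\theta}\mathbf h_H-\mathbf u$. This vector is $(tK+1)$-sparse, and

$$\mathbb E\mathbf z=\frac{1-\theta}2(k^2\mathbf h_H-\mathbf h),\qquad\mathbb E\|\mathbf z\|_2^2\le\theta k^2\|\mathbf h_H\|_2^2.$$

Therefore

$$2e\ge\|\Phi\mathbf h\|_q\ge k^2\|\Phi\mathbf h_H\|_q-\frac2{1-\theta}\mathbb E\|\Phi\mathbf z\|_q\ge\mu\lambda k^2\|\mathbf h_H\|_2\ge\mu\lambda\|\mathbf h\|_2,$$

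which proves (4). ∎

*Proof of Theorem 3:* We use the following consequence of [9, Proposition 1]. For fixed $2\le q<\infty$, $k$ and $\eta\in(0,1)$, and every $N\ge k$, there is a matrix $G$ with $N$ columns and $O((\log2N)^{q/2})$ rows that satisfies $\mathrm{RIP}_{q,2}(k,\eta)$.

(a) Given $A$, take $\Phi=GA$. Here $\eta$ is small, and both the order and the number of columns of $G$ equal the number of rows of $A$.

(b) Choose $f\in\mathcal F_0$ with $\int_t^\infty f^2/\int_0^\infty f^2>(1-\delta)/(1+\delta)$. By truncating it, we may assume that its support is bounded. Define $h_i\ge0$ by $h_i^p=K\int_{(i-1)/K}^{i/K}f^p$. Then

$$\|\mathbf h\|_2^2\le K\int_0^\infty f^2,\qquad\sum_{i>tK}h_i^2\ge K\int_{t+1/K}^\infty f^2.$$

So for large $K$, the ratio $\theta_h=\sum_{i>tK}h_i^2/\|\mathbf h\|_2^2$ exceeds $(1-\delta)/(1+\delta)$.

Let $\Pi$ be the orthogonal projection onto $\mathbf h^\perp$. For $tK$-sparse $\mathbf v$, we have $\theta_h\|\mathbf v\|_2^2\le\|\Pi\mathbf v\|_2^2\le\|\mathbf v\|_2^2$, and $\Pi\mathbf v$ is $k$-sparse with $k=tK+|\operatorname{supp}\mathbf h|$. For small $\eta$ and large $N$, the matrix $\Phi=G\Pi$ therefore has $M<N$ and satisfies $\mathrm{RIP}_{q,2}(tK,\delta)$ with a suitable scale.

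Take $T_0=\{1,\dots,K\}$, $\tilde T=\{\rho_1K+1,\dots,(1+\rho_3)K\}$ and $\mathbf x=\mathbf h_{T_0}$. Then $\Phi(\mathbf x-\mathbf h)=\Phi\mathbf x$ and $J(\mathbf x)-J(\mathbf x-\mathbf h)=K\int gf^p\ge0$.

(c) Let $\mathbf h$ consist of $K$ entries equal to 1, followed by $100K$ entries equal to $1/100$. On each set of $2K$ coordinates, choose a $0.01$-net of the unit sphere with at most $201^{2K}$ points. For each net point $\mathbf v$, let $E=\{i>K:v_i=0\}$ and include in $\Phi$ the row

$$\boldsymbol\phi=\mathbf v-\kappa\mathbf 1_E,\qquad\kappa=100\langle\mathbf v,\mathbf h\rangle/|E|.$$

Then $\langle\boldsymbol\phi,\mathbf h\rangle=0$ and $\langle\boldsymbol\phi,\mathbf v\rangle=1$.

Since $|E|\ge98K$ and $\langle\mathbf v,\mathbf h\rangle^2\le1.0002K$, every $2K$-sparse $\mathbf z$ satisfies

$$|\langle\boldsymbol\phi,\mathbf z\rangle|\le\sqrt{1+2K\kappa^2}\,\|\mathbf z\|_2\le1.76\|\mathbf z\|_2.$$

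Using the nearest net point on the same coordinates gives $\|\Phi\mathbf z\|_\infty\ge0.98\|\mathbf z\|_2$.

Also $\ln M\le101K\ln2+2K\ln201\le81K$, so $M^{1/q}\le1.01$ for $q\ge10^4K$. The squared ratio of the two isometry bounds is thus at most $(1.76\cdot1.01/0.98)^2<3.3$, which gives $\mathrm{RIP}_{q,2}(2K,0.54)$.

Finally, with $T_0=\{1,\dots,K\}$, the vectors $\mathbf h_{T_0}$ and $-\mathbf h_{T_0^c}$ have the same measurements and the same $\ell_1$ norm. ∎

## REFERENCES

[1] E. Candès, J. Romberg, and T. Tao, "Stable signal recovery from incomplete and inaccurate measurements," *Commun. Pure Appl. Math.*, vol. 59, no. 8, pp. 1207–1223, 2006.

[2] T. T. Cai and A. Zhang, "Sparse representation of a polytope and recovery of sparse signals and low-rank matrices," *IEEE Trans. Inf. Theory*, vol. 60, no. 1, pp. 122–132, 2014.

[3] R. Zhang and S. Li, "A proof of conjecture on restricted isometry property constants $\delta_{tk}$ ($0<t<4/3$)," *IEEE Trans. Inf. Theory*, vol. 64, no. 3, 2018.

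[4] R. Zhang and S. Li, "Optimal RIP bounds for sparse signals recovery via $\ell_p$ minimization," *Appl. Comput. Harmon. Anal.*, vol. 47, no. 3, 2019.

[5] M. E. Davies and R. Gribonval, "Restricted isometry constants where $\ell^p$ sparse recovery can fail for $0<p\le1$," *IEEE Trans. Inf. Theory*, vol. 55, no. 5, 2009.

[6] M. P. Friedlander, H. Mansour, R. Saab, and Ö. Yılmaz, "Recovering compressively sampled signals using partial support information," *IEEE Trans. Inf. Theory*, vol. 58, no. 2, pp. 1122–1134, 2012.

[7] W. Chen and Y. Li, "Recovery of signals under the high order RIP condition via prior support information," arXiv:1603.03464.

[8] H. Ge, W. Chen, and M. K. Ng, "Uniform RIP bounds for recovery of signals with partial support information by weighted $\ell_p$-minimization," *CSIAM Trans. Appl. Math.*, vol. 5, no. 1, pp. 18–57, 2024.

[9] L. Jacques, D. K. Hammond, and J. M. Fadili, "Dequantizing compressed sensing: When oversampling and non-Gaussian constraints combine," *IEEE Trans. Inf. Theory*, vol. 57, no. 1, pp. 559–571, 2011.

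[10] A. Abou Saleh, F. Alajaji, and W.-Y. Chan, "Compressed sensing with non-Gaussian noise and partial support information," *IEEE Signal Process. Lett.*, 2015, doi:10.1109/LSP.2015.2426654.

[11] K. Leffler, Z. Zhou, and J. Yu, "An extended block restricted isometry property for sparse recovery with non-Gaussian noise," *J. Comput. Math.*, vol. 38, no. 6, 2020.

[12] X. Liu and Y. Liang, "Reconstruction with prior support information and non-Gaussian constraints," arXiv:2410.18116.

[13] S. Dirksen, G. Lecué, and H. Rauhut, "On the gap between RIP-properties and sparse recovery conditions," arXiv:1504.05073.

[14] J. W. Lindeberg, "Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung," *Math. Z.*, vol. 15, pp. 211–225, 1922.

[15] G. Pisier, *Factorization of Linear Operators and Geometry of Banach Spaces*. Providence, RI: Amer. Math. Soc., 1986.

[16] J. Cahill and D. G. Mixon, "Robust width: A characterization of uniformly stable and robust compressed sensing," arXiv:1408.4409.
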